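\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\GI}{\cG_{\bar{\bI}}}

\title{A Short Proof of the Experiment Bounds\\ for Discovering Directed Mixed Graphs}
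\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Zhang bounded, from above and from below, the number and size of the experiments needed to learn a causal graph that has both feedback and hidden confounders. We give a short, self-contained proof of these bounds, for $d$- and $\sigma$-separation together. The main observation is that when every pair of variables is confounded, the separations that hold after an intervention depend only on the descendant sets of the intervened variables. This reduces the lower bounds to reachability and removes the case analysis of the original proof. The upper bounds follow from three local tests, one labelling of the vertices and one packing lemma. The stage that finds confounders between adjacent variables needs only half as many experiments as before. That stage rests on a faithfulness hypothesis left implicit in the original argument, and we show that it cannot be omitted.
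\end{abstract}

\section{Introduction}

A causal system with feedback and hidden common causes is described by a directed mixed graph (DMG). Directed edges record direct effects and may form cycles, and bidirected edges record confounding. Observation alone does not determine such a graph, so one has to intervene. The cost of a design is measured by how many experiments it has and by how many variables its largest experiment controls.

\citet{kocaoglu} studied this problem with confounders but no cycles, and \citet{mokhtarian} with cycles but no confounders. \citet{xu} allowed both. Their main result, collected in their Table~1 and restated here as Theorem~\ref{thm:main}, consists of four worst-case lower bounds and a four-step recovery procedure, analysed with and without a limit on the experiment size.

The hardest part of their proof is the lower bound for directed edges. They delete an edge from a heavily confounded graph and show that each open path through it can be rerouted. The deletion can change ancestor sets and strongly connected components, both of which enter the definition of an open path. The rerouting therefore splits into nested cases and is followed by two rounds of repairs.

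We do not reroute paths. We compute all the separations of such a graph directly. After an intervention, the untouched variables are still pairwise confounded, so if any path between two variables is open, then so is a short one on which every inner vertex is a collider. Whether that path exists is a matter of reachability, and the difference between $d$- and $\sigma$-separation plays no role. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{3.7cm}|p{5.7cm}|p{5.3cm}}
\hline
\textbf{Result} & \textbf{\citet{xu}} & \textbf{This paper}\\
\hline
Lower bounds, directed edges & Rerouting, with repairs for ancestor sets and components & Descendant criterion and transitivity (Lemmas~\ref{lem:criterion} and~\ref{lem:chain})\\
\hline
Lower bounds, bidirected edges & A second rerouting argument & The same criterion (Lemma~\ref{lem:pair})\\
\hline
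Unbounded design & Four kinds of separating system & A labelling, then one condition (Definition~\ref{def:isolate})\\
\hline
Bounded design & Two packing proofs and two cited constructions & A labelling and one packing lemma (Lemma~\ref{lem:pack})\\
\hline
\end{tabular}
\caption{The original argument and its replacement.}
\label{tab:compare}
\end{table}

Our contributions are the following.
\begin{itemize}
\item \textbf{One criterion for all lower bounds.} Lemma~\ref{lem:criterion} describes every separation of a fully confounded graph under every intervention. Each lower bound follows from it in a few lines.
\item \textbf{Shorter upper bounds.} We keep the four-step plan of Xu and Zhang, but verify its last three steps through one notion, isolation. The combinatorial constructions that they cite are proved here in full.
\item \textbf{A smaller last step.} Half of each do-see comparison is already available from an earlier step, which saves a factor of two.
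\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} states the theorem. Section~\ref{sec:lower} proves the lower bounds, Sections~\ref{sec:unb} and~\ref{sec:bou} prove the upper bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Causal structure learning without experimental design}

The $\sigma$-separation criterion is due to \citet{forre}, and simple structural causal models to \citet{bongers}. A path whose inner vertices are all colliders and ancestors of its endpoints cannot be blocked. These are the inducing paths of \citet{verma}, which \citet{mooij} use in the cyclic setting. The path built in Lemma~\ref{lem:criterion} is a variant in which ancestors of the conditioning set are also allowed.

\subsection{Causal structure learning with experimental design}

\textbf{Lower bounds.} That confounding can force many large experiments goes back to \citet{eberhardt}. \citet{addanki} give acyclic instances on which non-adaptive designs need $\Omega(n)$ experiments, and \citet{mokhtarian} give bounds for cyclic graphs without confounders. For acyclic graphs, \citet{zhou} characterize a notion of equivalence under hard interventions that also compares different experiments. We know of no proof of Theorem~\ref{thm:main} other than that of \citet{xu}. Our hard instances are essentially theirs, as are the choice of edge to delete and the detour through a parent in Lemma~\ref{lem:pair}. What is new is the analysis of these instances.

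\textbf{Upper bounds.} \citet{kocaoglu} introduced the staged plan for acyclic graphs: learn ancestors, then parents layer by layer, then confounders by means of clique coverings, strong edge colorings and do-see tests. \citet{mokhtarian} added the use of a vertex coloring, the treatment of strongly connected components and a bin-packing argument for bounded sizes. \citet{xu} combined the two. Versions of Lemma~\ref{lem:source} with an empty conditioning set, and of Lemma~\ref{lem:anc}, appear in all three papers, and our local tests are those of Xu and Zhang up to small changes. Separating systems with small sets were studied by \citet{katona}, and their construction from balanced labels is due to \citet{shanmugam}. The random clique covering is that of \citet{alon}. Lemma~\ref{lem:pack} is the classical next-fit rule.

\section{Preliminaries and Problem Description}
\label{sec:prelim}

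\subsection{Preliminary Graph Definitions}

A DMG $\cG=(\bV,\bD,\bB)$ has $n$ vertices, a set $\bD$ of directed edges $X\to Y$ and a set $\bB$ of bidirected edges $X\leftrightarrow Y$, with no self-loops. We write $Pa$ and $Anc$ for parents and ancestors, and extend both to sets by taking unions. Each vertex is its own ancestor and descendant; the others are called \emph{proper}. The strongly connected component $SCC(X)$ consists of the vertices that are both ancestors and descendants of $X$.

Two distinct vertices are \emph{non-adjacent} if no \emph{directed} edge joins them. The set $\bB^N$ consists of the bidirected edges with non-adjacent endpoints, and $\bB^{AS}$ of those whose endpoints are joined by exactly one directed edge.

The \emph{layer} of an SCC is the largest number of SCCs visited by a directed path ending in it. Thus a directed edge either stays inside an SCC or goes to a strictly higher layer. Let the layers be $1,\dots,l+1$, and put
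\[
\zeta_k=\text{largest size of an SCC in layer }k,\qquad
\zeta=\zeta_{l+1},\qquad
t=\text{number of vertices in layers }1,\dots,l.
\]

Let $\cG^u$ be the undirected graph underlying $\bD$, and $\cG^{uc}$ its complement. An \emph{edge clique covering} of $\cG^{uc}$ is a family of cliques, each of size at least two, such that every edge lies in one of them. The least size of such a family is $cc(\cG^{uc})$. A \emph{strong edge coloring} of $\cG^u$ is a partition of its edges into induced matchings. The least number of classes is $\chi_s(\cG^u)$.

\subsection{Generative Model}

The data come from a structural causal model with equations $X=f_X(Pa(X),\bU^X)$ for $X\in\bV$. Each $\bU^X$ is a subset of a family $\bU$ of independent exogenous variables, and $X\leftrightarrow Y$ is an edge exactly when $\bU^X\cap\bU^Y\neq\varnothing$. The model is \emph{simple}: every subsystem of equations has a unique solution once the other variables are given. Its observational and interventional distributions are then well defined \citep{bongers}.

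\subsection{$d$-separation and $\sigma$-separation}

Fix $r\in\{d,\sigma\}$. A path may use edges in either direction and may repeat vertices. An inner vertex is a \emph{collider} if both of its edges on the path have an arrowhead at it.

\begin{definition}[$r$-separation]
Let $X\neq Y$ and $\bZ\subseteq\bV\setminus\{X,Y\}$. An inner vertex \emph{blocks} a path from $X$ to $Y$ given $\bZ$ in either of two cases:
\begin{itemize}
\item it is a collider outside $Anc(\bZ\cup\{X,Y\})$;
\item it is a non-collider in $\bZ$ and, when $r=\sigma$, one of its two path edges is directed from it into another SCC.
\end{itemize}
A path with no blocking vertex is \emph{open}. We call $X$ and $Y$ \emph{connected} given $\bZ$ if some path between them is open, and \emph{separated} otherwise.
\end{definition}

The undirected graph $\cG_r^{obs}$ joins the pairs that are separated by no set $\bZ$.

\subsection{Intervention and Experiment}

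An \emph{experiment} on $\bI\subseteq\bV$ replaces the variables of $\bI$ by full-support random variables, independent of each other and of $\bU$. It reveals the resulting distribution $P_{do(\bI)}$, including the law of the other variables at each assigned value of $\bI$. Its graph $\GI$ arises from $\cG$ by deleting every edge with an arrowhead in $\bI$.

An experiment $\bI$ \emph{distinguishes} $\cG$ from $\cG'$ if $\GI$ and $\cG'_{\bar{\bI}}$ have different separations. A collection $\cI$ of experiments \emph{determines} a feature of $\cG$, such as $\bD$, if every DMG on $\bV$ that differs from $\cG$ in this feature is distinguished from $\cG$ by a member of $\cI$. In the notation of Xu and Zhang, $\cI$ determines $\bD$ when $|\mathcal{RB}([\cG]^r_{\cI})|=1$, and it determines $(\bD,\bB^N)$ when $|\mathcal{RA}([\cG]^r_{\cI})|=1$.

\begin{definition}[Isolation]
\label{def:isolate}
An experiment $\bI$ \emph{isolates} a set $\bA\subseteq\bV$ if it contains $Pa(\bA)\setminus\bA$ and is disjoint from $\bA$.
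\end{definition}

\subsection{Problem Description}

The lower bounds are statements about graphs. The upper bounds also need a link between graphs and distributions.

\begin{assumption}[Markov property and faithfulness]
\label{ass:ci}
For every $\bI$, two variables are independent given $\bZ$ under $P_{do(\bI)}$ if and only if they are separated given $\bZ$ in $\GI$.
\end{assumption}

For $r=d$ and $r=\sigma$ these are the two scenarios of Xu and Zhang, in the form in which their proofs use them. Next, let $\kappa_Y(\cdot\mid z)$ be the law of $f_Y(z,\bU^Y)$, that is, of $Y$ when its parents are set to $z$.

\begin{assumption}[Do-see faithfulness]
\label{ass:dosee}
If $X\to Y$, the edge $X\leftrightarrow Y$ is in $\bB^{AS}$, and $\bI$ isolates $\{X,Y\}$, then under $P_{do(\bI)}$ the conditional law of $Y$ given $(X,\bI)$ is not $\kappa_Y(\cdot\mid Pa(Y))$.
\end{assumption}

Assumption~\ref{ass:dosee} is used only to recover $\bB^{AS}$. Xu and Zhang do not list it as a hypothesis, but import it with the do-see test of \citet{kocaoglu}. Example~\ref{ex:dosee} shows that under Assumption~\ref{ass:ci} alone no method can recover $\bB^{AS}$.

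Write $p(X,Y)=|Pa(\{X,Y\})|$. For a clique $\bC$, or a set of edges $\bE$, let $p(\bC)$ or $p(\bE)$ be the maximum of $p$ over its pairs.

\begin{theorem}[\citealp{xu}]
\label{thm:main}
Fix $n$ and $r\in\{d,\sigma\}$.

\smallskip\noindent
\textbf{(A) Lower bounds.} For each of the following choices of positive integers, some DMG on $n$ vertices has the prescribed parameters and the stated property.
\begin{itemize}
\item[(A1)] Given $l\le t$ and $t+\zeta\le n$: if $\cI$ determines $\bD$, then $\max_{\bI\in\cI}|\bI|\ge t+\zeta-1$.
\item[(A2)] Given $l$ and $\zeta_1+\dots+\zeta_{l+1}\le n$: if $\cI$ determines $\bD$, then $|\cI|\ge\sum_k\zeta_k$.
\item[(A3)] Given $p(\bB^N)=c\le n-2$: if $\cI$ determines $(\bD,\bB^N)$, then $\max_{\bI\in\cI}|\bI|\ge c$.
\item[(A4)] Given $cc(\cG^{uc})=c\le\lfloor n^2/4\rfloor$: if $\cI$ determines $(\bD,\bB^N)$, then $|\cI|\ge c$.
\end{itemize}

\noindent
\textbf{(B) Upper bounds.} Under Assumptions~\ref{ass:ci} and~\ref{ass:dosee}, and given the observational distribution, four successive steps recover $\bD$, $\bB^N$ and $\bB^{AS}$. They may use any proper coloring of $\cG_r^{obs}$ with $\chi$ colors, any edge clique covering $\bC_1,\dots,\bC_K$ of $\cG^{uc}$, and any strong edge coloring $\bE_1,\dots,\bE_J$ of $\cG^u$. The numbers of experiments are at most the following.
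\begin{center}
\upshape\renewcommand{\arraystretch}{2.3}
\begin{tabular}{c|c|c|c}
\hline
Step & Output & Unbounded size & Size at most $M$\\
\hline
1.1 & ancestors & $2\lceil\log_2\chi\rceil$ & $\lceil n/M\rceil\,\lceil\log_{\lceil n/M\rceil}n\rceil$\\
1.2 & $\bD$ & $\sum_k\zeta_k$ & $\displaystyle\sum_k\zeta_k+\zeta\Big\lfloor\frac{\max\{0,\,n-t-\zeta-1\}}{M-t-\zeta+2}\Big\rfloor$\\
2.1 & $\bB^N$ & $K$ & $\displaystyle K+\sum_{k=1}^{K}\Big\lfloor\frac{\big(\binom{|\bC_k|}{2}-1\big)(n-|\bC_k|)}{M+1-p(\bC_k)}\Big\rfloor$\\
2.2 & $\bB^{AS}$ & $J$ & $\displaystyle J+\sum_{k=1}^{J}\Big\lfloor\frac{(|\bE_k|-1)(n-2|\bE_k|)}{M+1-p(\bE_k)}\Big\rfloor$\\[6pt]
\hline
\end{tabular}
\end{center}
In the last column $\max\{1,t+\zeta-1\}\le M<n$. Step~2.1 also requires $M\ge p(\bC_k)$ for all $k$, and Step~2.2 requires $M\ge p(\bE_k)$ for all $k$.

\smallskip\noindent
\textbf{(C) Efficient choices.} Let $\Delta'$ and $\Delta$ be the maximum degrees of $\cG_r^{obs}$ and $\cG^u$. From these graphs one can compute, in polynomial time, choices with $\chi\le\Delta'+1$, with $J\le2\Delta^2$ and, with probability at least $1-n^{-2}$, with $K\le\lfloor4e^2(\Delta+1)^2\ln n\rfloor$.
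\end{theorem}

With optimal choices, the unbounded design has at most
\[
2\lceil\log_2\chi(\cG_r^{obs})\rceil+\sum_{k=1}^{l+1}\zeta_k+cc(\cG^{uc})+\chi_s(\cG^u)
\]
experiments, where $\chi(\cdot)$ is the chromatic number. So (A2) is tight up to an additive logarithmic term, and (A4) is tight once $\bD$ is known. The bounded design attains the size in (A1) and, once $\bD$ is known, the size in (A3) on its hard instance. The row for Step~2.2 is stronger than in \citet{xu}, where both entries are doubled and $n-2|\bE_k|+1$ stands in place of $n-2|\bE_k|$.

\section{Lower Bounds on $\max_{\bI\in\cI}|\bI|$ and $|\cI|$}
\label{sec:lower}

We first find a necessary condition for connection that holds in every DMG. We then show that enough confounding makes it sufficient.

\begin{lemma}
\label{lem:source}
Let $X\in\bI$. If $X$ and $Y$ are connected given $\bZ$ in $\GI$, then in $\GI$ the vertex $X$ has a descendant in $\bZ\cup\{Y\}$. For $\bZ=\varnothing$ the converse also holds.
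\end{lemma}

\begin{proof}
No edge of $\GI$ has an arrowhead at $X$. An open path from $X$ is therefore directed until it reaches its end $Y$ or its first collider. Such a collider is an ancestor of $\bZ\cup\{X,Y\}$, and it is not an ancestor of $X$, because $X$ has no parents. This proves the first claim. For the converse, a directed path is open given $\varnothing$.
\end{proof}

\begin{definition}[Saturation]
A DMG $\cG$ is \emph{saturated at} $\bI$ if any two distinct vertices $A,B\notin\bI$ are joined in $\GI$ by $A\leftrightarrow B$, or by $A\leftrightarrow Q\leftrightarrow B$ with $Q\in Pa(\{A,B\})$. It is \emph{fully confounded} if all bidirected edges are present, in which case it is saturated at every $\bI$.
\end{definition}

\begin{lemma}[Descendant criterion]
\label{lem:criterion}
Let $\cG$ be saturated at $\bI$. In $\GI$, the vertices $X$ and $Y$ are connected given $\bZ$ if and only if each of them that lies in $\bI$ has a proper descendant in $\bZ\cup\{X,Y\}$. Hence $\bI$ can distinguish two graphs saturated at $\bI$ only if some vertex of $\bI$ has different descendants in them after the intervention.
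\end{lemma}

\begin{proof}
Necessity is Lemma~\ref{lem:source}. For sufficiency, work in $\GI$ and put $\bW=Anc(\bZ\cup\{X,Y\})$. If $X\notin\bI$, let $X'=X$. If $X\in\bI$, let $X'$ be a child of $X$ in $\bW$, which exists by the hypothesis. Define $Y'$ in the same way. Both $X'$ and $Y'$ lie in $\bW\setminus\bI$. Since $\bW$ contains the parents of its members, saturation joins $X'$ to $Y'$ inside $\bW$ by a path of zero, one or two bidirected edges. Extend it to
\[
X\to X'\leftrightarrow\cdots\leftrightarrow Y'\leftarrow Y,
\]
leaving out the first arrow if $X'=X$ and the last if $Y'=Y$. Every inner vertex is a collider in $\bW$, so this path is open.
\end{proof}

\subsection{Lower Bounds for Directed Edges $\bD$}

Call $\cG$ \emph{transitive} if every proper ancestor of a vertex is a parent of it. A \emph{chain} is a sequence of distinct vertices, each an ancestor of the next.

\begin{lemma}
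\label{lem:chain}
Let $\cG$ be transitive and fully confounded, and let $X_1,\dots,X_h$ be a chain with $h\ge2$. If $\cI$ determines $\bD$, then for each $j\le h$ some $\bI\in\cI$ contains $X_1,\dots,X_{j-1}$ but not $X_j$.
\end{lemma}

\begin{proof}
Some experiment omits $X_1$, since otherwise adding or deleting the edge $X_2\to X_1$ would change no intervened graph. This settles $j=1$.

For $j\ge2$, delete $X_1\to X_j$ to get $\cG'$, and take $\bI\in\cI$ that distinguishes $\cG$ from $\cG'$. By Lemma~\ref{lem:criterion}, some $F\in\bI$ has a descendant $S$ in $\GI$ that is not its descendant in $\cG'_{\bar{\bI}}$. As a proper descendant in $\GI$, the vertex $S$ lies outside $\bI$, so by transitivity $F\to S$ is an edge of $\GI$. It must be the deleted edge, which gives $X_1=F\in\bI$ and $X_j=S\notin\bI$. For $1<i<j$ the path $X_1\to X_i\to X_j$ cannot survive in $\cG'_{\bar{\bI}}$, so $X_i\in\bI$.
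\end{proof}

\begin{proof}[Proof of (A1) and (A2)]
For (A1), first choose positive integers $\zeta_1,\dots,\zeta_l$ with sum $t$. In both cases take disjoint blocks $\bS_1,\dots,\bS_{l+1}$ with $|\bS_k|=\zeta_k$. Give level $k$ to the vertices of $\bS_k$ and level $l+1$ to all remaining vertices. For $X\ne Y$, draw $X\to Y$ if $X$ has a lower level than $Y$ or if both lie in one block. Add all bidirected edges.

This graph is transitive. Its SCCs are the blocks and the remaining single vertices, and its layers are the levels, so it has the prescribed parameters. Listing the blocks in order gives a chain with $h=\sum_k\zeta_k=t+\zeta$ vertices. The $h$ experiments given by Lemma~\ref{lem:chain} are distinct, because they differ in the first vertex of the chain that they omit. The last of them has at least $h-1$ elements.
\end{proof}

\subsection{Lower Bounds for Non-adjacent Bidirected Edges $\bB^N$}

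\begin{lemma}
\label{lem:pair}
If $\cG$ is fully confounded and $\cI$ determines $(\bD,\bB^N)$, then every non-adjacent pair $\{X,Y\}$ is isolated by a member of $\cI$.
\end{lemma}

\begin{proof}
Delete $X\leftrightarrow Y$ to get $\cG'$, and take $\bI\in\cI$ that distinguishes $\cG$ from $\cG'$. Then $X,Y\notin\bI$, or the intervened graphs would be equal. If some $Q\in Pa(\{X,Y\})$ were outside $\bI$, the path $X\leftrightarrow Q\leftrightarrow Y$ would make $\cG'$ saturated at $\bI$. The two graphs have the same directed edges, so this would contradict Lemma~\ref{lem:criterion}.
\end{proof}

\begin{proof}[Proof of (A3) and (A4)]
Both graphs will be fully confounded. For (A3), fix two vertices $X,Y$ and let $\bD$ consist of edges into $X$ from $c$ other vertices. Then $p(\bB^N)=c$, and an experiment that isolates $\{X,Y\}$ contains those $c$ vertices.

For (A4), take a bipartite graph on $\bV$ with $c$ edges, and let $\bD$ be any orientation of its complement. Then $\cG^{uc}$ is this bipartite graph. It has no triangle, so $cc(\cG^{uc})=c$. For each $\bI$, the set $\{X\notin\bI: Pa(X)\subseteq\bI\}$ spans no directed edge and contains every non-adjacent pair that $\bI$ isolates. By Lemma~\ref{lem:pair}, these sets for $\bI\in\cI$ yield an edge clique covering of $\cG^{uc}$. Hence $|\cI|\ge c$.
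\end{proof}

\begin{remark}
The bounds apply to adaptive procedures based on independence tests: take $\cI$ to be the experiments performed on $\cG$. As in \citet{xu}, observation counts in part (A) as the experiment $\varnothing$. If it is free, the bounds on $|\cI|$ drop by at most one.
\end{remark}

\section{Unbounded-size Experiment Design}
\label{sec:unb}

This section proves the unbounded column of (B), and then (C). From Step~1.2 on, each experiment is the complement of a suitable set, and it isolates single vertices or pairs in that set.

\subsection{Step 1.1: Identify the Ancestor Relation}
\label{sec:u11}

\begin{lemma}
\label{lem:anc}
Label the vertices by words of length $L$ over $a$ letters, so that the ends of every directed edge get different words. For each position and each letter, intervene on the vertices that have this letter in this position. These $aL$ experiments reveal the ancestor relation of $\cG$.
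\end{lemma}

\begin{proof}
Record the ordered pair $(X,Y)$ whenever $X$ and $Y$ are dependent in one of the experiments containing $X$. By Lemma~\ref{lem:source}, $X$ is then an ancestor of $Y$. Every edge $X\to Y$ is recorded, because some experiment contains $X$ but not $Y$. So the ancestor relation is the reflexive and transitive closure of the recorded pairs.
\end{proof}

The observational distribution gives $\cG_r^{obs}$, which contains $\cG^u$ because a single edge is always open. Label each vertex by its color written in binary. Lemma~\ref{lem:anc} then uses $2\lceil\log_2\chi\rceil$ experiments, after which the SCCs and layers are known.

\subsection{Step 1.2: Identify Directed Edges}
\label{sec:u12}

\begin{lemma}
\label{lem:parents}
If $\bI$ isolates $\{Y\}$, then the parents of $Y$ are exactly the members of $\bI$ that are dependent on $Y$ under $P_{do(\bI)}$. The experiment also reveals $\kappa_Y$.
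\end{lemma}

\begin{proof}
The parents of $Y$ lie in $\bI$, so in $\GI$ they are its only proper ancestors. Lemma~\ref{lem:source} gives the first claim. Since $\bU^Y$ is independent of the values assigned to $\bI$, the law of $Y$ at those values is $\kappa_Y(\cdot\mid Pa(Y))$.
\end{proof}

Number the vertices within each SCC. For $i\le\zeta_k$, let $\bA_{k,i}$ be the set of vertices in layer $k$ that have number $i$. They lie in different SCCs of one layer, so no directed edge joins two of them. Hence $\bV\setminus\bA_{k,i}$ isolates each of them. These $\sum_k\zeta_k$ experiments reveal $\bD$ and every $\kappa_Y$.

\subsection{Step 2.1: Identify Non-adjacent Bidirected Edges}

\begin{lemma}
\label{lem:nonadj}
Let $\bI$ isolate a non-adjacent pair $\{X,Y\}$. Then $X\leftrightarrow Y$ is an edge if and only if $X$ and $Y$ are dependent given $\bI$ under $P_{do(\bI)}$.
\end{lemma}

\begin{proof}
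If the edge is present, it is an open path in $\GI$. Conversely, take a shortest path from $X$ to $Y$ that is open given $\bI$. It meets $X$ and $Y$ only at its ends. It avoids $\bI$, since a vertex of $\bI$ has only outgoing edges and is an SCC of $\GI$ by itself, and so would block it. It then has no collider, since $\bI\cup\{X,Y\}$ contains all its ancestors in $\GI$.

If the path had a directed edge, we could follow it and, meeting no collider, enter $X$ or $Y$ from a parent. But these parents lie in $\bI$. So all edges of the path are bidirected, and as there is no collider, there is just one edge.
\end{proof}

The experiment $\bV\setminus\bC_k$ isolates every pair in $\bC_k$. Each non-adjacent pair lies in some $\bC_k$, so these $K$ experiments reveal $\bB^N$.

\begin{remark}
So far $\bD$ and $\bB^N$ have been computed from separation statements only. The experiments used, together with $\varnothing$, therefore determine $(\bD,\bB^N)$ in the sense of part (A).
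\end{remark}

\subsection{Step 2.2: Identify Adjacent Bidirected Edges}

\begin{lemma}
\label{lem:dosee}
Let $X\to Y$ be the only directed edge between $X$ and $Y$, and let $\bI$ isolate $\{X,Y\}$. Then $X\leftrightarrow Y$ is absent if and only if, under $P_{do(\bI)}$, the conditional law of $Y$ given $(X,\bI)$ is $\kappa_Y(\cdot\mid Pa(Y))$.
\end{lemma}

\begin{proof}
Since $Pa(X)\subseteq\bI$, the variable $X$ is a function of $\bI$ and $\bU^X$. If $X\leftrightarrow Y$ is absent, $\bU^Y$ is therefore independent of $(X,\bI)$. As $Pa(Y)\subseteq\bI\cup\{X\}$, the conditional law of $Y=f_Y(Pa(Y),\bU^Y)$ is the stated one. The other direction is Assumption~\ref{ass:dosee}.
\end{proof}

For each $k$, intervene on all vertices that are not endpoints of edges in $\bE_k$. Because $\bE_k$ is an induced matching, this isolates the two ends of each of its edges as a pair. The laws $\kappa_Y$ are known from Step~1.2, so these $J$ experiments reveal $\bB^{AS}$. This proves the unbounded column of (B).

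\begin{example}[Assumption~\ref{ass:dosee} cannot be omitted]
\label{ex:dosee}
Let $U,U'$ be independent fair bits, and let $\oplus$ be addition modulo two. Consider the two models
\[
X=U,\quad Y=X+U'\qquad\text{and}\qquad X=U,\quad Y=X+(U\oplus U').
\]
Only the second has the edge $X\leftrightarrow Y$. Both satisfy Assumption~\ref{ass:ci}, since $X$ and $Y$ are dependent exactly when $Y\notin\bI$. But $(U,U')$ and $(U,U\oplus U')$ have the same law, so the two models agree in every experiment.
\end{example}

It remains to choose the colorings and the covering efficiently.

\begin{proof}[Proof of (C)]
Greedy vertex coloring gives $\chi\le\Delta'+1$. In a strong edge coloring, each edge conflicts with at most $2\Delta(\Delta-1)$ others, so greedy coloring gives $J\le2\Delta^2$.

For the covering we follow \citet{alon}. Select each vertex independently with probability $1/(\Delta+1)$, and keep the selected vertices that have no selected neighbor in $\cG^u$. They are pairwise non-adjacent. A given non-adjacent pair is kept with probability at least
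\[
\frac{1}{(\Delta+1)^2}\Big(1-\frac{1}{\Delta+1}\Big)^{2\Delta}\ge q:=\frac{1}{e^2(\Delta+1)^2}.
\]
After $\lfloor4q^{-1}\ln n\rfloor$ independent rounds, some pair remains uncovered with probability at most $\binom n2e^{q}n^{-4}\le n^{-2}$. Sets with fewer than two vertices are discarded.
\end{proof}

\section{Bounded-size Experiment Design}
\label{sec:bou}

Lemmas~\ref{lem:parents}, \ref{lem:nonadj} and~\ref{lem:dosee} hold for any isolating experiment. Apart from a new labelling in Step~1.1, we therefore only need to isolate the same vertices and pairs with smaller sets. One lemma does this in all three cases.

\begin{lemma}[Packing]
\label{lem:pack}
Let $w\le W$ be integers, and let $\bP_1,\dots,\bP_m$ be sets of size at most $w$. They can be divided into at most
\[
1+\Big\lfloor\frac{|\bP_1|+\dots+|\bP_{m-1}|}{W+1-w}\Big\rfloor
\]
groups, each with a union of size at most $W$.
\end{lemma}

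\begin{proof}
Take the sets in order, and start a new group whenever the sizes in the current group would otherwise sum to more than $W$. Every group but the last omits $\bP_m$ and has total size at least $W+1-w$.
\end{proof}

\subsection{Step 1.1: Identify the Ancestor Relation}

Let $a=\lceil n/M\rceil\ge2$ and $L=\lceil\log_an\rceil$, and identify $\bV$ with $\{0,\dots,n-1\}$. If $x=\sum_{j<L}x_ja^j$ in base $a$, label $x$ by the word
\[
(x_0,\ x_0+x_1,\ \dots,\ x_0+x_{L-1})\bmod a.
\]
The word determines $x$. Two vertices with the same value of $\lfloor x/a\rfloor$ differ only in $x_0$, so their words differ in every position. Each letter thus occurs in each position at most $\lceil n/a\rceil\le M$ times. Lemma~\ref{lem:anc} gives $aL$ experiments of size at most $M$.

\subsection{Step 1.2: Identify Directed Edges}

Let $\bT$ be the set of the $t\le M$ vertices in the first $l$ layers. For $k\le l$, the experiment $\bT\setminus\bA_{k,i}$ isolates each vertex of $\bA_{k,i}$.

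For the last layer, fix $i\le\zeta$. Apply Lemma~\ref{lem:pack} to the sets $SCC(Y)\setminus\{Y\}$ for $Y\in\bA_{l+1,i}$, with $w=\zeta-1$ and $W=M-t$, listing a largest SCC last. The other SCCs have at most $n-t-\zeta$ vertices in all and each loses one, so the numerator in the lemma is at most $\max\{0,n-t-\zeta-1\}$. For each group, intervene on its union together with $\bT$. This set has size at most $M$, avoids $\bA_{l+1,i}$, and contains the parents of every $Y$ in the group. Summing over $k$ and $i$ gives the bound.

\subsection{Step 2.1: Identify Non-adjacent Bidirected Edges}

Apply Lemma~\ref{lem:pack} to the $\binom{|\bC_k|}{2}$ sets $Pa(\{X,Y\})$ for pairs in $\bC_k$, with $w=p(\bC_k)$ and $W=M$. These sets avoid $\bC_k$. So each has size at most $n-|\bC_k|$, and the union of a group isolates all the pairs in that group. Summing over $k$ gives the bound.

\subsection{Step 2.2: Identify Adjacent Bidirected Edges}

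Apply Lemma~\ref{lem:pack} to the $|\bE_k|$ sets $Pa(\{X,Y\})\setminus\{X,Y\}$ for edges $\{X,Y\}\in\bE_k$, with $w=p(\bE_k)$ and $W=M$. These sets avoid all $2|\bE_k|$ endpoints of the induced matching. So each has size at most $n-2|\bE_k|$, and again the union of a group isolates all its pairs. Summing over $k$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}
\label{sec:concl}

Under full confounding, the independence tests of an experiment reveal which variables each intervened variable can reach, and nothing more. This fact yields all the lower bounds of Xu and Zhang. Their upper bounds come from learning the ancestor relation and then isolating each vertex and each pair. Two questions that they raise are not settled here.
\begin{itemize}
\item \textbf{Instance-specific lower bounds.} Lemma~\ref{lem:chain} applies to every transitive, fully confounded graph, and Lemma~\ref{lem:pair} to every fully confounded graph. Sparser confounding calls for a replacement for Lemma~\ref{lem:criterion}.
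\item \textbf{Double-adjacent bidirected edges.} If both $X\to Y$ and $Y\to X$ are present, then $X$ can depend on $\bU^Y$ without any confounder, and Lemma~\ref{lem:dosee} does not apply.
\end{itemize}

\end{document}
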